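\documentclass[a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newcommand{\I}{\mathbb I}
\newcommand{\PP}{\mathbb P}
\newcommand{\cS}{\mathcal S}

\title{Rate $\frac{1}{3}$ Index Coding When Three or More Xtype-2 Sets Meet}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A scalar linear index code of rate $\frac13$ must place each extended type-2 (Xtype-2) alignment set in a two-dimensional space. Lalitha and Krishnan constructed such codes when, in some maximal contraction of the problem, these sets have no restricted internal conflicts, their intersections contain no conflicts, and no three of them share a message. We relax the third requirement. We keep the first two and assume that messages common to two sets belong to the same sets, which is automatic in their setting. The sets and the places where three or more of them meet form a bipartite \emph{junction graph}. It has type $(r,k)$ if each junction lies in at most $r$ sets and each set contains at most $k$ junctions. We prove rate $\frac13$ feasibility over every sufficiently large finite field in two cases. In the first, the junction graph satisfies a sparsity condition, and this already contains the earlier theorem. In the second, its girth is at least a large absolute constant and $(r-2)(k-2)\le2$. For $(r-2)(k-2)\ge5$ we obtain problems of arbitrarily large girth with no scalar linear rate $\frac13$ code over any field. This decides the large-girth question for all but five pairs $r,k\ge2$.
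\end{abstract}

\section{Introduction}
In index coding \cite{BiK}, a source serves several receivers with one broadcast and saves transmissions by exploiting the messages that they already hold. For single unicast problems, the length of a shortest scalar linear code is the minrank of the side-information graph \cite{BBJK}. In the interference alignment view \cite{MCJ,Jaf}, which also covers groupcast problems, a code of rate $\frac1L$ gives each message a vector of length $L$. Each demanded vector must avoid the span of the interfering vectors.

Feasibility of rate $\frac12$ can be decided in polynomial time \cite{BKL,Jaf}, whereas rate $\frac13$ is NP-hard over a fixed finite field \cite{Pee}. Classes of rate $\frac13$ feasible problems were found by Jafar \cite{Jaf}, by Krishnan and Lalitha \cite{PrL}, and by Lalitha and Krishnan \cite{LK}. The last of these results requires that no message lie in three Xtype-2 sets, so that the planes carrying these sets can be chosen freely. We know of no later sufficient condition that contains it.

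When three sets meet, their planes are constrained, and one has to realize a configuration of points and lines without unwanted incidences. The classical method, due to Steinitz, places one element at a time subject to at most two constraints. For connected configurations with all degrees three it enforces all incidences but one, and it may create additional ones (see \cite{Gru}). Related orderings underlie the inductively connected arrangements of Nazir and Yoshinaga \cite{NY} and the solvable configurations of Liwski and Mohammadi \cite{LM}. Berman et al.\ \cite{Ber} study dependencies between incidences through stresses, and note that the natural edge counts do not guarantee independence. Roy \cite{Roy} shows that, with no girth assumption, real realizability is $\exists\mathbb R$-complete for three points on each line and five lines through each point.

Our results concern scalar linear codes, for problems having a maximal contraction that satisfies conditions (a) and (c$'$) below. Both conditions follow from the hypotheses of \cite{LK}.
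\begin{itemize}
\item \textit{Sparse junctions:} Rate $\frac13$ is feasible over all large finite fields if every subgraph of the junction graph on at least ten vertices has deficiency at least seven (Theorem~\ref{thm:main}(i)). The number seven cannot be lowered. The theorem of \cite{LK} is the case of a junction graph without edges.
\item \textit{Junction graphs of large girth:} The same conclusion holds for types $(3,4)$ and $(4,3)$ when the girth is at least an absolute constant (Theorem~\ref{thm:main}(ii)). Here every vertex may have degree three or more, so the elements cannot be placed one at a time. We construct a degenerate assignment, which leaves conflicts unresolved, and deform it into a code.
\item \textit{Infeasible configurations:} If $(r-2)(k-2)\ge5$, then no lower bound on the girth guarantees feasibility for type $(r,k)$ (Theorem~\ref{thm:converse}). The types $(3,5)$, $(5,3)$, $(3,6)$, $(6,3)$ and $(4,4)$ remain open.
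\end{itemize}

\textit{Notations:} We write $sp(\cdot)$ for linear span and $x\cdot y$ for the standard bilinear form. A point of the projective plane $\PP^2$ is identified with a nonzero vector representing it. Graphs are finite and simple. The girth is the length of a shortest cycle, and is infinite for a forest. Varieties are quasi-projective and carry the Zariski topology.

\section{Review of Index Coding}
A groupcast problem $\I$ has a finite set of messages and a finite set of receivers. Each receiver knows some messages and demands some others. If it demands $W$, the corresponding \emph{interfering set} $S$ consists of the messages other than $W$ that it does not know. We call $(W,S)$ a \emph{demand}.

A \emph{rate $\frac13$ code} over a field $\mathbb F$ assigns a vector $V_W\in\mathbb F^3$ to each message so that
\begin{equation}\label{eq:code}
V_W\notin sp(\{V_U:U\in S\})\quad\text{for every demand }(W,S).
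\end{equation}
If such a code exists, $\I$ is \emph{rate $\frac13$ feasible} over $\mathbb F$.

\begin{definition}[Conflicts and alignment edges]
Each demand $(W,S)$ puts $W$ \emph{in conflict} with every member of $S$, and conflict is a symmetric relation. Two messages in a common interfering set are joined by an \emph{alignment edge}.
\end{definition}

\section{Prior Results from \cite{PrL} and \cite{LK}}
\begin{definition}[Restricted internal conflicts]
To restrict $\I$ to a message set $L$, keep the demands for messages of $L$ and intersect their interfering sets with $L$. A \emph{restricted internal conflict} of $L$ is a conflict between two messages that are connected by alignment edges of the restricted problem.
\end{definition}

\begin{definition}[Type-2 and Xtype-2 sets]
A \emph{triangular interfering set} consists of three messages of one interfering set, at least two of which are in conflict. Two such triples are adjacent if they share two messages in conflict. A \emph{type-2 set} is the union of a connected class of triples. An \emph{Xtype-2 set} is the union of a maximal sequence of type-2 sets in which each set after the first meets the union of its predecessors in a set containing a conflict.
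\end{definition}

\begin{definition}[Maximal contraction]
A \emph{contraction} of $\I$ is obtained by repeatedly identifying the ends of an alignment edge that are not in conflict. It is \emph{maximal} if the ends of every remaining alignment edge are in conflict.
\end{definition}

A code for a contraction gives a code for $\I$, by assigning the same vector to identified messages \cite[Lemma 3]{LK}. The result that we improve is the following.

\begin{theorem}[{\cite[Theorem 4]{LK}}]\label{thm:old}
A rate $\frac12$ infeasible problem is rate $\frac13$ feasible over a large enough field if it has a maximal contraction in which
\begin{itemize}
\item[(a)] no Xtype-2 set has a restricted internal conflict;
\item[(b)] every message lies in at most two Xtype-2 sets;
\item[(c)] two messages that lie together in two distinct Xtype-2 sets are not in conflict.
\end{itemize}
\end{theorem}

\section{Junction Graphs and Infeasible Configurations}
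\subsection{The junction graph}
We keep (a), discard (b), and use (c) in the following form.
\begin{itemize}
\item[(c$'$)] Two messages that lie together in two distinct Xtype-2 sets are not in conflict, and belong to exactly the same Xtype-2 sets.
\end{itemize}
Conditions (b) and (c) together imply (c$'$).

A \emph{partial linear space} is a finite set of points with a family of subsets, called lines, such that two points lie on at most one line. A maximal contraction satisfying (c$'$) defines such a space $\cS$. The lines are the Xtype-2 sets. The points are the messages, where messages lying together in two Xtype-2 sets count as one point. Messages in conflict give distinct points.

\begin{definition}[Junction graph, type, deficiency]
A \emph{junction} is a point on at least three lines. The \emph{junction graph} $J$ is the bipartite incidence graph of the junctions and the lines. For $r,k\ge2$, it has \emph{type $(r,k)$} if junctions have degree at most $r$ and lines have degree at most $k$. The \emph{deficiency} of a graph $D$ is
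\[
\operatorname{def}(D)=\sum_{v\in V(D)}\max\{0,\,3-\deg_D(v)\}.
\]
\end{definition}

The type and girth of $J$ place no restriction on the messages that lie in at most two Xtype-2 sets. In particular, the sets may be arbitrarily large, and every two of them may intersect.

A \emph{representation} of $\cS$ over $\mathbb F$ maps its points injectively to $\PP^2(\mathbb F)$, so that three points become collinear exactly when they lie on a line of $\cS$.

\begin{lemma}\label{lem:code}
Let a maximal contraction of $\I$ satisfy (a) and (c$'$). If its space $\cS$ has a representation over $\mathbb F$, then $\I$ is rate $\frac13$ feasible over $\mathbb F$.
\end{lemma}
\begin{IEEEproof}
Give each message of the contraction the vector of its point, and consider a demand $(W,S)$. By maximality, the messages of $S\cup\{W\}$ are pairwise in conflict, so they give distinct points. This proves \eqref{eq:code} when $|S|\le1$.

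Otherwise choose distinct $U,U'\in S$. If $|S|\ge3$, all triples in $S$ are triangular interfering sets and are connected to one another, so $S$ lies in an Xtype-2 set. Hence the vectors of $S$ always span $sp(\{V_U,V_{U'}\})$. If an Xtype-2 set contained $U$, $U'$ and $W$, then $U$ and $U'$ would form a restricted internal conflict of it. By (a), therefore, $V_U,V_{U'},V_W$ are independent. The resulting code extends to $\I$.
\end{IEEEproof}

\subsection{Infeasible configurations}
Let $\cS$ be a partial linear space with at least two lines, each having at least three points. Define a problem $\I(\cS)$ whose messages are the points. It has a demand $(W,\{U\})$ for all $W\ne U$, and a demand $(W,L)$ for every line $L$ and every $W\notin L$. Each demand has its own receiver.

All pairs of messages are in conflict, so $\I(\cS)$ is its own unique maximal contraction. Its Xtype-2 sets are the lines. The restriction to a line has no alignment edges, since two lines share at most one point. Thus (a) and (c$'$) hold. In any rate $\frac13$ code, the vectors of a line span a plane that contains the vector of no other message.

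\begin{example}\label{ex:small}
Delete one line $\{a,b,c\}$ from the Pappus configuration, form the problem above, and add the demand $(c,\{a,b\})$. The Xtype-2 sets are the eight remaining lines, and (a) and (c$'$) still hold. The junction graph has type $(3,3)$. By Pappus' theorem, the problem is infeasible over every field.

The same construction on the Fano plane gives a junction graph with exactly ten vertices and deficiency six. This problem is infeasible in characteristic two, where the diagonal points of a complete quadrangle are collinear.
\end{example}

These obstructions contain short cycles. At higher degrees, short cycles are not needed. The proof counts zero patterns, a method of R\'onyai, Babai and Ganapathy \cite{RBG} that Nelson \cite{Nel} applied to matroid representability.

\begin{theorem}\label{thm:converse}
Let $r,k\ge3$ with $(r-2)(k-2)\ge5$, and let $g\ge6$. There is a problem $\I(\cS)$ whose junction graph has type $(r,k)$ and girth at least $g$, and which is rate $\frac13$ infeasible over every field.
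\end{theorem}
\begin{IEEEproof}
Call a bipartite graph \emph{planar-exact over $\mathbb F$} if there are points $x_v\in\PP^2(\mathbb F)$ such that, for $u,v$ in opposite classes, $x_u\cdot x_v=0$ exactly when $uv$ is an edge.

Fix an algebraically closed field and a large even $n$. Take $kn$ labelled point vertices with degree bound $r$, and $rn$ labelled line vertices with degree bound $k$. Insert $m=(rk-\frac12)n$ edges one at a time, each joining unsaturated vertices of opposite classes at distance at least $g$. At each step, at least $n/(2r)$ points and $n/(2k)$ lines are unsaturated. Balls of radius $g$ have bounded size, so there are at least $cn^2$ choices. Here and below, positive constants depend only on $r,k,g$. We obtain at least
\[
(cn^2)^m/m!\ge(c'n)^m
\]
graphs of girth at least $g$.

For a planar-exact graph, a general change of basis, applied dually to the lines, lets us scale all third coordinates to $1$. The graph is then a zero pattern of $h=rkn^2$ quadratic polynomials in $\nu=2(r+k)n$ variables. Over any field, $h$ polynomials of degree at most $d$ in $\nu$ variables have at most $\binom{hd+\nu}{\nu}$ zero patterns \cite{RBG}. This is at most $(Cn)^\nu$. Our hypothesis gives $m-\nu\ge n/2$, so for large $n$ one of the graphs is not planar-exact.

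Choose such a graph for $\overline{\mathbb Q}$. By the Nullstellensatz, it can be planar-exact in only finitely many characteristics $p$, all positive. For each of these, add a disjoint graph obtained for $\overline{\mathbb F}_p$. By the Nullstellensatz again, the union $G$ is planar-exact over no field.

Regard $G$ as a partial linear space, and add three private points to each line to obtain $\cS$. The junction graph is a subgraph of $G$. A code for $\I(\cS)$, together with the normals to the planes of its lines, would make $G$ planar-exact.
\end{IEEEproof}

\section{A Wider Sufficient Condition for Rate $\frac13$ Feasibility}
Throughout this section, $K_0$ is $\mathbb Q$ or $\mathbb F_p$, and $K$ is its algebraic closure. We return to finite fields in the proof of Theorem~\ref{thm:main}.

\subsection{Realizations and stresses}
For a bipartite graph $G=(V,E)$, let
\[
X(G)=\{x\in\PP^2(K)^V: x_u\cdot x_v=0\text{ for all }uv\in E\}.
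\]
A realization $x\in X(G)$ is \emph{injective} if vertices of the same class receive distinct points. It is \emph{faithful} if, in addition, $x_u\cdot x_v\ne0$ for all nonadjacent $u,v$ in opposite classes. If $T$ is a forest, then $X(T)$ is irreducible, because adding a leaf produces a $\PP^1$-bundle.

We use a relative version of the stresses of \cite{Ber}.

\begin{definition}[Stress]
Let $T$ be an induced subgraph of $G$. A \emph{$T$-stress} at $x\in X(G)$ is a function $\omega:E\to K$ that vanishes on the edges of $T$ and satisfies
\begin{equation}\label{eq:stress}
\sum_{u:\,uv\in E}\omega_{uv}x_u=0\qquad\text{for every }v\notin V(T).
\end{equation}
When $T$ is empty, we call it a \emph{stress}.
\end{definition}

The $T$-stresses are the linear dependencies among the differentials of the equations of the edges outside $T$, taken with respect to the vertices outside $T$. The Jacobian criterion therefore gives the following facts in every characteristic.
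\begin{itemize}
\item If the only $T$-stress at $x$ is zero, then the restriction map $X(G)\to X(T)$ is smooth at $x$, and hence open near $x$.
\item If the only stress at $x$ is zero, then $X(G)$ is smooth of dimension $2|V|-|E|$ at $x$.
\end{itemize}

Following Hall \cite{Hall}, call a nonempty bipartite graph \emph{confined} if it has no $4$-cycle and has minimum degree at least three. Counting the vertices at distance two from a vertex shows that each class has at least seven vertices. Thus a confined graph has
\begin{equation}\label{eq:confined}
|V|\ge14,\qquad |E|-|V|\ge7.
\end{equation}

The construction in the next lemma is that of Steinitz, and the irreducibility argument is as in \cite{NY}. Stresses serve to exclude unwanted incidences.

\begin{lemma}\label{lem:greedy}
Let $G$ be bipartite with no $4$-cycle. Suppose that no graph obtained by adding at most one edge between its classes has a confined subgraph. Then the faithful realizations of $G$ form a nonempty irreducible variety, defined over $K_0$.
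\end{lemma}
\begin{IEEEproof}
We use induction on $|V|$, starting from the empty graph. As $G$ is not confined, it has a vertex $v$ of degree at most two. Let $U\subseteq X(G)$ be the open set of realizations that are faithful on $G-v$. It is a bundle over the faithful realizations of $G-v$, with fibre $\PP^2$, $\PP^1$ or a point. So $U$ is nonempty and irreducible. The faithful realizations of $G$ form an open subset of $U$, defined over $K_0$, and it remains to find one.

If $\deg v\le1$, a general point of any fibre is faithful. Suppose that $\deg v=2$. Every $x\in U$ is then injective. Indeed, if $x_v=x_{v'}$ for another vertex $v'$ of the same class, faithfulness on $G-v$ makes $v'$ adjacent to both neighbours of $v$, giving a $4$-cycle.

Let $w$ be a non-neighbour of $v$ in the opposite class, and suppose that $x_v\cdot x_w$ vanishes on all of $U$. Any $x\in U$ is then an injective realization of $G+vw$. By injectivity and \eqref{eq:stress}, the support of a nonzero stress of $G+vw$ at $x$ would have minimum degree at least three. It would have no $4$-cycle, since two distinct points determine one line. It would thus be confined, which is excluded.

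Hence $X(G+vw)$ has dimension $2|V|-|E|-1$ at $x$. But it contains $U$, which is open in $X(G)$ and so has dimension at least $2|V|-|E|$. This is a contradiction. Each of the finitely many conditions $x_v\cdot x_w\ne0$ therefore holds on a dense open subset of $U$, and they hold simultaneously somewhere.
\end{IEEEproof}

\subsection{Anchor sets}
Lemma~\ref{lem:greedy} says nothing about a confined graph. For such graphs we start from a realization in which many vertices coincide. Collapsed positions are a familiar way to prove independence in rigidity theory; see Tay \cite{Tay}. Here they will also show that the coincidences can be undone.

Let $H$ be an independent set of a bipartite graph $G$. An edge is a \emph{cut edge} if it has an end in $H$, and an \emph{inner edge} otherwise. Put $c(v)=2$ for $v\in H$ and $c(v)=1$ for $v\notin H$. Every directed cut edge is \emph{$0$-alive}. A directed cut edge $u\to v$ is \emph{$(n+1)$-alive} if at least $c(v)$ cut edges $v\to w$ with $w\ne u$ are $n$-alive. By induction, an $(n+1)$-alive edge is $n$-alive.

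\begin{definition}[Anchor set]
The independent set $H$ is a \emph{$\rho$-anchor set} if $G-H$ has no path with $\rho$ edges and no directed cut edge is $\rho$-alive.
\end{definition}

\begin{lemma}\label{lem:deform}
Let $G$ be bipartite, with a $\rho$-anchor set $H$ and girth greater than $12(12\rho+1)$. Then $X(G)$ has an irreducible component $Y$, defined over $K_0$, with the following property. Every set $Q$ of at most six vertices lies in an induced forest $T$ for which the image of $Y$ contains a dense open subset of $X(T)$.
\end{lemma}
\begin{IEEEproof}
\textit{Step 1: A degenerate realization.} By the girth bound, the components of $G-H$ are trees. Give them distinct parameters $t\in K$. Set $x_v=(0,0,1)$ for $v\in H$. In the component with parameter $t$, set
\[
x_v=\begin{cases}(1,t,0)&\text{if $v$ is in the first class},\\
(t,-1,0)&\text{if $v$ is in the second class}.\end{cases}
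\]
Since $H$ is independent, $x\in X(G)$.

The neighbours of a vertex $v\in H$ lie in distinct components of $G-H$, again by the girth bound. Their vectors are therefore pairwise independent. At a vertex $v\notin H$, all cut edges lead to one vector, and all inner edges lead to a second, independent vector. Consequently, for any $T$-stress at $x$ and any $v\notin V(T)$:
\begin{enumerate}
\item if $v\in H$, the support has either no edge or at least three edges at $v$;
\item if $v\notin H$, the support has neither exactly one cut edge nor exactly one inner edge at $v$.
\end{enumerate}

\textit{Step 2: Every vertex of the support is within distance $\rho$ of $T$.} The inner edges of the support form trees of diameter less than $\rho$. By 2), their leaves lie in $T$. This handles the ends of inner edges.

Now let $uv$ be a cut edge of the support. We claim that $u\to v$ is $n$-alive whenever $v$ has distance at least $n$ from $T$. This is trivial for $n=0$. For $n\ge1$, properties 1) and 2) give at least $c(v)$ further cut edges $vw$ in the support. Each such $w$ has distance at least $n-1$ from $T$, so the claim follows by induction. As no edge is $\rho$-alive, $v$ has distance less than $\rho$ from $T$.

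For empty $T$, this argument shows that the only stress is zero. Thus $x$ is a smooth point of $X(G)$. As the distinct parameters vary, these smooth points form an irreducible set that is stable under $\operatorname{Gal}(K/K_0)$. They lie on a unique component $Y$, which is therefore defined over $K_0$.

\textit{Step 3: Choice of $T$.} We may assume that $Q\ne\emptyset$. For $0\le i\le6$, let $N_i$ be the subgraph induced by the vertices within distance $i\rho$ of $Q$. A shortest path in $N_6$ meets each of the at most six defining balls in at most $12\rho+1$ vertices. Each component of $N_6$ thus has diameter less than $6(12\rho+1)$. A connected graph of diameter $d$ that has a cycle has one of length at most $2d+1$. So $N_6$ is a forest.

Every component of $N_i$ meets $Q$. The number of components is therefore nonincreasing in $i$ and lies between one and six. Choose $i\le5$ for which $N_i$ and $N_{i+1}$ have equally many components, and put $T=N_i$. Each component of $N_{i+1}$ contains exactly one component of $T$.

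Suppose that there is a nonzero $T$-stress at $x$. By Step 2, its support lies in the forest $N_{i+1}$. By 1) and 2), all leaves of the support lie in $T$. Two vertices of $T$ are then joined in $N_{i+1}$ by a path using no edge of $T$. They are also joined within $T$, which is impossible in a forest.

Hence $X(G)\to X(T)$ is open near $x$. A neighbourhood of $x$ lies in $Y$, and $X(T)$ is irreducible. The lemma follows.
\end{IEEEproof}

We find anchor sets by a random choice, analysed with the kind of branching recursion used for cores of random graphs \cite{PSW}. We need this standard form of the Lov\'asz local lemma \cite[Ch.~5]{AS}. Consider finitely many events, each determined by some of a family of independent variables. Suppose that, for each event, the events sharing a variable with it (itself included) have total probability at most $\frac14$. Then all the events can be avoided.

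\begin{lemma}\label{lem:anchor}
Let $G$ be bipartite with classes $A,B$ and girth at least $10^7$. Suppose that degrees are at most four in $A$ and at most three in $B$. Then $G$ has a $\rho$-anchor set with $\rho=40001$.
\end{lemma}
\begin{IEEEproof}
An anchor set restricts to an anchor set of any subgraph. By adding leaves to $A$, we may therefore assume that every vertex of $B$ has degree three. Put each vertex of $A$ into a set $Z$ independently with probability $\frac15$, and let
\[
H=Z\cup\{b\in B: b\text{ has no neighbour in }Z\}.
\]
This set is independent. We exclude two kinds of events.

\textit{Long paths.} Put $m=20000$. A path $a_0b_1a_1\cdots b_ma_m$ with $a_i\in A$ avoids $H$ exactly when no $a_i$ is in $Z$ and the third neighbour of every $b_i$ is in $Z$. By the girth bound, these $2m+1$ vertices of $A$ are distinct. The event thus has probability at most $(4/25)^m$.

A given vertex of $A$ plays a given one of the $2m+1$ roles for at most $8\cdot6^{m-1}$ paths. Since $(24/25)^{17}<\frac12$, the path events involving that vertex have total probability at most
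\begin{equation}\label{eq:paths}
2(2m+1)(24/25)^m<2^{-1150}.
\end{equation}

\textit{Alive edges.} For $n\le400$, let $q_n$ be the maximum, over edges $ab$ with $a\in A$, of the probability that $b\to a$ is $2n$-alive given $b\in H$. Define $s_n$ in the same way, given $a\in Z$. Under either condition, the event depends only on the choices in the branch beyond $a$. At the depths considered, different branches are disjoint.

Suppose that $b\in H$, so that $a\notin Z$. For $b\to a$ to be $(2n+2)$-alive, one of the at most three other neighbours $b'$ of $a$ must have both its remaining neighbours outside $Z$, with both edges from $b'$ to them $2n$-alive.

Suppose instead that $a\in Z$. Then two of the other neighbours $b'$ must each send a $2n$-alive edge to a further vertex of $Z$. These two cases give
\[
q_{n+1}\le1-\Bigl(1-\bigl(\tfrac45q_n\bigr)^2\Bigr)^3,\qquad
s_{n+1}\le3\bigl(\tfrac25s_n\bigr)^2.
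\]
With $u=\frac45q_n$, the first bound equals $\frac45q_n(3u-3u^3+u^5)$. On $[0,1]$, the polynomial $3u-3u^3+u^5$ is largest at $u^2=(9-\sqrt{21})/10$. Its value there is less than $0.665\cdot1.871<1.245$. Hence
\[
q_{n+1}\le\min\{0.996\,q_n,\;2q_n^2\},
\]
and the same inequality holds for $s_n$. The linear bound gives $q_{350},s_{350}\le\frac14$. The quadratic bound then gives $q_{400},s_{400}\le2^{-2^{50}}$.

For each edge $ab$ with $a\in A$, we exclude the event that $b\to a$ is an $800$-alive cut edge. It has probability at most $2^{-2^{50}}$ and depends only on vertices of $A$ within distance $800$ of $a$. There are at most $2\cdot6^{400}<N:=2^{1040}$ of these. Likewise, each vertex is involved in at most $4N$ such events.

Every event of either kind involves at most $N$ vertices. By \eqref{eq:paths}, the events sharing a vertex with it have total probability at most
\[
N\bigl(2^{-1150}+4N\,2^{-2^{50}}\bigr)<\tfrac14 .
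\]
So some $Z$ avoids all the events. For this $Z$, the graph $G-H$ has no path with $2m+1$ edges, and no cut edge is $801$-alive in either direction.
\end{IEEEproof}

\subsection{The sufficient condition}
\begin{theorem}\label{thm:main}
Let $\I$ have a maximal contraction that satisfies (a) and (c$'$), with junction graph $J$. Then $\I$ is rate $\frac13$ feasible over every sufficiently large finite field if either of the following holds.
\begin{itemize}
\item[(i)] Every subgraph of $J$ with at least ten vertices has deficiency at least seven.
\item[(ii)] $J$ has type $(3,4)$ or $(4,3)$, and girth at least $g_0=10^7$.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
Let $\cS$ be the space of the contraction. By Lemma~\ref{lem:code}, it suffices to represent $\cS$. For every prime field $K_0$ we will find a nonempty variety, defined over $K_0$ and irreducible over $K$, whose points restrict to representations of $\cS$.

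This is enough for the following reason. By the Lang--Weil estimate \cite{LW}, a nonempty absolutely irreducible variety over $\mathbb F_q$ has an $\mathbb F_q$-point once $q$ is large enough. The bound depends only on the number of variables and on the number and degrees of the defining equations and inequations. The variety for $K_0=\mathbb Q$ keeps its properties on reduction modulo all but finitely many primes, which gives one bound for all those characteristics. For each remaining prime $p$ we use the variety for $K_0=\mathbb F_p$.

\textit{Proof under (i).} Enlarge the incidence graph of $\cS$ by adding an auxiliary two-point line for every pair of points with no common line. The resulting graph $G$ has no $4$-cycle, and each faithful realization of $G$ restricts to a representation of $\cS$. We verify the hypothesis of Lemma~\ref{lem:greedy}.

Suppose that $C$ is a confined subgraph of $G$ with at most one added edge $e$. An auxiliary line can belong to $C$ only if it is an end of $e$. There are two cases.
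\begin{enumerate}
\item $C$ has no auxiliary line. A point of $C$ that is not a junction must then be an end of $e$, and it has exactly two other edges in $C$. Delete $e$, and delete that point if there is one. We obtain a subgraph of $J$ of deficiency at most three.
\item $C$ has one auxiliary line. This line has exactly three neighbours in $C$, and all other points of $C$ are junctions. Delete the line and those of its neighbours that are not junctions. A retained neighbour contributes at most one to the deficiency. A deleted neighbour contributes at most two, through its other lines. We obtain a subgraph of $J$ of deficiency at most six.
\end{enumerate}
At most four vertices were deleted, so at least ten remain by \eqref{eq:confined}. This contradicts (i). Lemma~\ref{lem:greedy} now supplies the required variety.

\textit{Proof under (ii).} The definition of $X(J)$ is symmetric in the two classes. Since $10^7>12(12\cdot40001+1)$, Lemmas~\ref{lem:anchor} and~\ref{lem:deform} apply to $J$ for either type. Let $Y$ be the resulting component.

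Every forest has a faithful realization, by Lemma~\ref{lem:greedy} and \eqref{eq:confined}. Applying Lemma~\ref{lem:deform} to each pair of lines, we find that the lines receive pairwise distinct positions on a dense open subset $Y_0\subseteq Y$.

Each point that is not a junction lies on at most two lines. Let $\widehat Y$ consist of the elements of $Y_0$ together with arbitrary positions for these points on their lines. It is a bundle over $Y_0$ whose fibre is a product of projective spaces. Hence $\widehat Y$ is irreducible and defined over $K_0$. All required collinearities hold on it.

Take either two distinct points $a,b$ of $\cS$, or three distinct points $a,b,c$ with no common line. We show that their vectors are independent somewhere on $\widehat Y$. Let $Q$ consist of the chosen points that are junctions, and the lines through the other chosen points. Then $|Q|\le6$. Let $T$ be the forest given by Lemma~\ref{lem:deform}.

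Add to $T$ the chosen points that are not junctions, with their incidences, and call the result $T'$. If $a$ and $b$ have no common neighbour in $T'$, add a new line through just these two points. The resulting graph $T''$ has no $4$-cycle. It arises from a forest by adding at most four vertices, each of degree at most two when added. Even after one further edge is added, all its subgraphs satisfy $|E|-|V|\le5$.

By \eqref{eq:confined} and Lemma~\ref{lem:greedy}, $T''$ has a faithful realization. In it, $a$ and $b$ are distinct, and $c$, if chosen, is off their common line. So the chosen vectors are independent.

The realizations of $T'$ with distinct lines form a bundle over a dense open subset of $X(T)$, and hence an irreducible variety. We have shown that independence holds on a nonempty open subset of this variety. The image of $\widehat Y$ also contains a nonempty open subset of it. Indeed, the image of $Y_0$ contains a dense open subset of $X(T)$, and the added points are placed freely on their lines. The two open subsets meet, so independence holds somewhere on $\widehat Y$.

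Each of these finitely many independence conditions thus defines a dense open subset of $\widehat Y$. Their intersection is the required variety.
\end{IEEEproof}

\begin{corollary}\label{cor:types}
Fix $r,k\ge2$, and consider problems having a maximal contraction that satisfies (a) and (c$'$), with junction graph of type $(r,k)$.
\begin{enumerate}
\item If $(r-2)(k-2)\le2$, girth at least $g_0$ guarantees rate $\frac13$ feasibility over every sufficiently large finite field.
\item If $(r-2)(k-2)\ge5$, there are such problems of arbitrarily large girth that are rate $\frac13$ infeasible over every field.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
Part 2) is Theorem~\ref{thm:converse}. In part 1), the cases with $r,k\ge3$ fall under Theorem~\ref{thm:main}(ii). If $r=2$, there are no junctions and (i) holds.

Let $k=2$, and suppose that a subgraph with $p$ junctions and $\ell$ lines violates (i). Each line contributes at least one to its deficiency, so $\ell\le6$ and $p\ge4$. It has at most $2\ell$ edges, so its deficiency is at least $3(p+\ell)-4\ell\ge6$. Equality forces six lines joining all six pairs of four junctions. This gives a $6$-cycle, contrary to the girth bound.
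\end{IEEEproof}

\begin{remark}
Under the hypotheses of Theorem~\ref{thm:old}, $J$ has no edges, so that theorem is a special case of Theorem~\ref{thm:main}(i). More generally, (i) holds if every subgraph on $v\ge10$ vertices has fewer than $\frac32(v-2)$ edges. This includes all planar junction graphs of girth at least eight, whatever their degrees. Part (ii) includes the $(3,4)$-biregular graphs of girth at least $g_0$, which exist by \cite{FLSUW} and have deficiency zero. Theorem~\ref{thm:old} applies to no problem $\I(\cS)$ that has a junction.
\end{remark}

\begin{remark}
By Example~\ref{ex:small}, seven cannot be replaced by six in (i), and the girth hypothesis cannot be removed from (ii). We have not tried to reduce $g_0$. The required field size depends on the problem, and we give no explicit bound for it. Corollary~\ref{cor:types} leaves open the five types with $(r-2)(k-2)\in\{3,4\}$. Theorem~\ref{thm:converse} makes no claim about vector linear or nonlinear codes.
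\end{remark}

\end{document}
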